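# Backfitting in Hilbert Spaces: A Nearly Exponential Convergence Threshold, Sharp for Regular Superpolynomial Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential approximation adds one vector at every step. It converges if the old coefficients are never changed (Matching Pursuit), and also if they are made optimal at every step (Romero's *SAOC*). We study the intermediate method in which step $n$ is followed by a prescribed number $k_n$ of backfitting sweeps. Let $K_n=k_1+\dots+k_n$. We prove that the condition $\sum_n n^{-2}\log K_n=\infty$ guarantees convergence for every family of vectors and every target in its closed span, with no assumption on conditioning. It also gives a uniform rate on the convex hull of the family.

The condition is exact for schedules that are eventually nondecreasing, grow faster than every power of $n$, and satisfy $k_n/K_n=O(n^{-1}\log K_n)$. For each such schedule with a convergent series we construct a countable family, and a target that is a combination of two of its members, for which the greedy method never removes even one per cent of the error. Thus $e^{n/\log n}$ sweeps per step are always enough, whereas $e^{n/(\log n)^{1+\varepsilon}}$ sweeps are not.

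## 1 Introduction

Let $f$ be a vector in a Hilbert space, to be approximated by linear combinations of vectors from a given family. A sequential method takes two decisions at every step: which vector to add, and what to do with the coefficients of the vectors that are already there.

Matching Pursuit leaves those coefficients alone, and it converges ([Jones 1987], [Mallat & Zhang 1993]). The *Sequential Approximation with Optimal Coefficients (SAOC)* of [Romero 2000] recomputes them exactly, and accepts any new vector that does at least as well as a step of Matching Pursuit. Theorem 2 of that paper shows that it converges too.

Between the two lies *backfitting* ([Friedman & Stuetzle 1981], [Huber 1985]). It runs through the selected terms and optimizes each one while the others are fixed. Every such sweep can only reduce the error, and repeated sweeps tend to the optimal approximation. Romero stresses the role of optimal coefficients in his proof and remarks, in passing, that backfitting does not suffice as a replacement. This raises a quantitative question. **How many sweeps can replace the optimal coefficients in the convergence theorem?**

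One might expect any number to work, since both extremes do. One might also expect that no prescribed number works, since the selected vectors can be arbitrarily close to dependent. Both guesses are wrong. If $K_n$ is the number of sweeps made in the first $n$ steps, the relevant condition is

$$\sum_{n\geq1}\frac{\log K_n}{n^2}=\infty. \tag{1}$$

Theorem 1 shows that (1) is sufficient for every schedule, even when the selection of vectors is relaxed by an optimality factor. Theorem 2 shows that (1) is necessary for superpolynomial schedules without abrupt jumps. The family of vectors in Theorem 2 is built for the schedule. Its greedy choices involve no ties, and its target is a combination of only two vectors.

Section 2 contains the notation, and Section 3 defines the method. The main results are in Section 4. The vectors needed for Theorem 2 are constructed in Section 5. Earlier work is discussed in Section 6, and open questions in Section 7.

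## 2 Preliminaries

Let $H$ be a real or complex Hilbert space. The *update* of $x$ along a unit vector $g$ replaces $x$ by $x-\langle x,g\rangle g$. It is an orthogonal projection, and it reduces $\|x\|^2$ by $|\langle x,g\rangle|^2$.

We use the following form of Hardy's inequality, which follows from Schur's test with the weights $u^{-1/2}$:

$$\sum_{t\geq1}\Big(\frac1t\sum_{u\leq t}(t/u)^{1/4}|x_u|\Big)^2\leq 20\sum_{u\geq1}|x_u|^2. \tag{2}$$

Suppose that $\Phi$ is a linear contraction, $y,y'$ are unit vectors and $\|\Phi y-y'\|\leq\delta$. Then $|\langle\Phi^*y',y\rangle|\geq1-\delta$ and $\|\Phi^*y'\|\leq1$. Hence

$$|\langle\Phi x,y'\rangle|\leq\sqrt{2\delta}\,\|x\|\qquad\text{whenever }x\perp y. \tag{3}$$

## 3 Definition of the method and basic properties

**Definition.** Let $\{v_\omega:\omega\in\Omega\}$ be unit vectors whose span is dense in $H$. Let $f\in H$, $0<\alpha\leq1$, and let $(k_n)$ be a sequence of positive integers, the *schedule*. A *Sequential Approximation with Backfitting (SAB)* is a sequence $X_n=f-r_n$, with $r_0=f$, in which step $n$ selects a vector $g_n=v_{\omega_n}$ so that:

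(a) The residue $r_n$ is obtained from $r_{n-1}$ by an update along $g_n$, followed by $k_n$ *sweeps*. A sweep consists of the updates along $g_1,\dots,g_n$, in this order.

(b) $\Delta_n:=\|r_{n-1}\|^2-\|r_n\|^2\geq\alpha^2\sup_\omega|\langle r_{n-1},v_\omega\rangle|^2$.

The *SAB* is *greedy* if every $g_n$ maximizes $|\langle r_{n-1},v_\omega\rangle|$. We write $K_n=k_1+\dots+k_n$ and $K_0=0$.

**Remarks.**

- An update along $g_j$ optimizes the $j$th coefficient of the approximation. A sweep is a Gauss–Seidel iteration for the linear system that *SAOC* solves exactly.
- For $\alpha=1$, condition (b) is the selection rule of *SAOC*. A greedy choice always satisfies it.

**Lemma 1.** Let $W$ be the sweep along unit vectors $g_1,\dots,g_n$, and let $V$ be their span. Write $Wx=x-\sum_jd_jg_j$, where $d=Dx$ lists the inner products met in the successive updates. Then:

(L1a) $\|x\|^2-\|Wx\|^2=\|d\|^2$. Both $|\langle x,g_j\rangle|$ and $|\langle Wx,g_j\rangle|$ are at most $\sqrt n\,\|d\|$.

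(L1b) $|\langle W^kx,g_j\rangle|\leq n\|x\|/\sqrt k$ for all $k\geq1$ and all $j$.

(L1c) If $\|x\|\leq A\max_j|\langle x,g_j\rangle|$ on $V$, then $\|Wx\|^2\leq(1-1/(nA^2))\|x\|^2$ on $V$.

**Proof.**

(L1a) Add the reductions of the squared norm. Just after the $j$th update the vector is orthogonal to $g_j$, and it is within $\sum_l|d_l|$ of both $x$ and $Wx$.

(L1b) We may suppose $x\in V$. Summing (L1a) over an orthonormal basis of $V$ gives $\sum_{l<k}\|DW^l\|_{HS}^2\leq n$ in the Hilbert–Schmidt norm. The terms are nonincreasing because $\|W\|\leq1$. Thus $\|DW^{k-1}x\|^2\leq n\|x\|^2/k$, and (L1a) applies.

(L1c) By (L1a), $\|d\|^2\geq\|x\|^2/(nA^2)$. □

We shall compare a sequence of updates with a simpler *model*. When the true vector is updated along $g$, the model may add any multiple of $g$ to itself. Its inner product with $g$ after this move is its *defect*. Between updates the model may also make arbitrary *jumps*.

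**Lemma 2.** If the model and the true vector start at the same point, their distance is at most

$$\Big(\sum|\text{defect}|^2\Big)^{1/2}+\sum\|\text{jump}\|.$$

**Proof.** Let $P$ be the update along $g$, and let the model move from $x$ to $x'$. Then $Py-x'=P(y-x)-\langle x',g\rangle g$, and the two terms are orthogonal. So $\|Py-x'\|^2\leq\|y-x\|^2+|\langle x',g\rangle|^2$. The claim follows by induction. □

## 4 Main results

### 4.1 Convergence

Put

$$L_n=\sum_{K_{n-1}<t\leq K_n}\frac1t,\qquad S_N=\sum_{n\leq N}\min(1,L_n/n).$$

Since $\sum_nL_n/n=\sum_n\frac1{n(n+1)}\sum_{t\leq K_n}1/t$, condition (1) is equivalent to $S_N\to\infty$.

**Theorem 1.** Every *SAB* has the following properties.

(T1a) If (1) holds, then $\|f-X_N\|\to0$.

(T1b) If $f/M$ belongs to the closed absolutely convex hull of the vectors $v_\omega$, then

$$\|f-X_N\|\leq\frac{CM}{\alpha\sqrt{1+S_N}},$$

where $C$ is an absolute constant.

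**Remarks.**

- No regularity of the schedule is required. The proof also allows each sweep to visit the terms in a different order.
- With $k_n=2^{n^2}$, (T1b) recovers the rate $N^{-1/2}$ of optimal coefficients.

**Proof.** Suppose $f\neq0$, and number all the sweeps by $t=1,2,\dots$. Let sweep $t$ belong to step $n=n(t)$, reduce the squared error by $E_t$, and leave the residue $r^{(t)}$. Then $\sum_tE_t\leq\|f\|^2$.

By (L1a), the vector $(\langle r^{(t)},g_j\rangle)_{j\leq n}$ has Euclidean norm at most $n\sqrt{E_t}$. Sweep $u$ changes the vector of coefficients by $\sqrt{E_u}$ in Euclidean norm. The initial updates of the steps act on different coefficients, so together they contribute at most $\|f\|$. Therefore

$$|\langle r^{(t)},f-r^{(t)}\rangle|,\ |\langle r^{(t)},r_{n-1}-r^{(t)}\rangle|\ \leq\ B_t:=n\sqrt{E_t}\Big(\|f\|+\sum_{u\leq t}\sqrt{E_u}\Big). \tag{4}$$

(T1a) Since $\Delta_n\to0$, condition (b) implies that $r_n\to0$ weakly. Hence $f$ lies in the closed span of the $g_j$.

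By (2), $\sum_tB_t/(t\,n(t))<\infty$. By (1), $\sum_t1/(t\,n(t))=\infty$. Thus $B_t\to0$ along a subsequence. Along it $\langle r^{(t)},g_j\rangle\to0$ for every $j$, and consequently $\langle r^{(t)},f\rangle\to0$. Now (4) gives $\|r^{(t)}\|\to0$ along the subsequence. This is enough, because the errors are nonincreasing.

(T1b) Take $M=1$. Expanding $\|r_{n-1}\|^2$ and using (4) gives $\|r_{n-1}-r^{(t)}\|^2\leq\Delta_n+2B_t$. Hence

$$\|r^{(t)}\|^2\leq\sup_\omega|\langle r^{(t)},v_\omega\rangle|+B_t\leq\alpha^{-1}\sqrt{\Delta_n}+\sqrt{\Delta_n+2B_t}+B_t.$$

Since $\|r^{(t)}\|\leq1$, it follows that

$$\|r^{(t)}\|^4\leq C(\alpha^{-2}\Delta_n+B_t). \tag{5}$$

Put $w_t=1/(t\max(n,L_n))$ and $\sigma_t=1+\sum_{u\leq t}w_u$. The weights of one step add up to at most 1, and $\sigma_{K_N}=1+S_N$. For $u\leq t$ we have $\sigma_t\leq\sigma_u+\log(t/u)\leq4\sigma_u(t/u)^{1/4}$. Let

$$A=\sum_{t\leq K_N}w_t\sigma_t^2\|r^{(t)}\|^4,\qquad A'=\sum_{n\leq N}\sigma_{K_n}^2\Delta_n.$$

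By (2), with sums over $t\leq K_N$,

$$\sum w_t\sigma_t^2B_t\leq C\Big(1+\sum\sigma_t^2E_t\Big)\leq C(1+A').$$

So (5) gives $A\leq C\alpha^{-2}(1+A')$. On the other hand $\sigma_{K_n}\leq2\sigma_{K_{n-1}}$, and summation by parts gives

$$A'\leq4+4\sum_{n<N}(\sigma_{K_n}^2-\sigma_{K_{n-1}}^2)\|r_n\|^2\leq4+8\sum w_t\sigma_t\|r^{(t)}\|^2\leq4+8\sqrt{AS_N}.$$

Thus $A\leq C\alpha^{-4}(1+S_N)$. Finally, $A\geq\|r_N\|^4((1+S_N)^3-1)/3$. This proves the bound when $S_N\geq1$, and otherwise it is trivial. □

### 4.2 Divergence

We call a schedule *regular* if

(R1) $k_n$ is eventually nondecreasing;

(R2) $\log k_n/\log n\to\infty$;

(R3) $k_n/K_n=O(n^{-1}\log K_n)$.

Condition (R3) holds, for instance, when $\log K_n$ is eventually concave.

**Theorem 2.** Let $(k_n)$ be a regular schedule for which (1) fails, and let $0<\varepsilon<1$. There are a real Hilbert space, a countable family of unit vectors with dense span, and a nonzero combination $f$ of two of them, such that:

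(T2a) The greedy *SAB* exists. Its choice is unique at every step, and no vector is selected twice.

(T2b) $\|f-X_N\|\geq(1-\varepsilon)\|f\|$ for every $N$, and $X_N$ has no limit in norm.

**Remarks.**

- Complexification gives the same example in a complex space.
- For such a target, any run of Matching Pursuit has error $O(N^{-1/6})$ [DeVore & Temlyakov 1996]. The failure is therefore caused by the sweeps, although none of them increases the error.

The proof is given in Section 5.

### 4.3 The threshold

**Corollary 1.** For a regular schedule the following are equivalent:

(a) Condition (1) holds.

(b) Every *SAB*, in every Hilbert space, converges to its target.

(c) Every greedy *SAB* whose target is a combination of two vectors of the family converges to it.

**Proof.** Combine (T1a) and Theorem 2. □

For example, $k_n=\lceil\exp(n/\log^p(n+2))\rceil$ is regular for every $p>0$. It guarantees convergence exactly when $p\leq1$.

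## 5 Specific vectors for Theorem 2

We first prescribe $f$ and the sequence $g_1,g_2,\dots$, and study the residues $r$ produced by part (a) of the definition. Only at the end do we check that this sequence is the greedy one.

The steps are grouped into stages. In each stage the residue turns through almost a right angle in a plane, and then passes to the next plane. A group of vectors called a *rotor* produces the turn. A rotor of size $s$ loses only $O(1/s)$ per stage, and the same rotor is used for many stages. Groups called *dampers* keep the residue in the current plane. There are about $\log K_n$ stages up to step $n$, and this is how the series (1) arises.

A vector is *inserted* if its step has been performed, and *waiting* otherwise. Some vectors are written with norm larger than 1 and are to be normalized. The *correlation* of $v$ is $|\langle r,v\rangle|/\|v\|$.

### 5.1 The stages

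Since (1) fails, $\log K_n=o(n)$. Regularity then gives $k_n/K_n\to0$, $n=K_n^{o(1)}$ and $k_n=K_n^{1-o(1)}$.

The integers $h_m=2^m+m$, $m\geq1$, are called *renewal indices*. Consecutive ones differ by an odd number. Put $\varphi_i=i^{-2/3}$, $n_1=0$ and $a_1=1$.

Stage $i$ consists of the steps $n_i+1,\dots,n_{i+1}$. All its steps and their sweeps are *active*, except for the first two steps when $i$ is a renewal index. The stage ends with the first step at which its number $T_i$ of active sweeps is at least $10^{30}a_i^{-2}$. We then define $a_{i+1}$ by

$$a_ia_{i+1}T_i=\pi/2-\varphi_i. \tag{6}$$

We have $a_{i+1}\leq2\cdot10^{-30}a_i$ and $K_{n_{i+1}}\leq(1+o(1))(K_{n_i}+10^{30}a_i^{-2})$. Hence, for large $i$,

$$T_i\leq K_{n_{i+1}}\leq1.1\cdot10^{30}a_i^{-2},\qquad1\leq10^{30}a_{i+1}/a_i\leq2.$$

Put $\theta_i=a_i^{1/4}$. For large $j\leq i$, and for $n$ in stage $i$,

$$\theta_{i+1}\leq10^{-7}\theta_i,\qquad\theta_j\leq\theta_i^{0.98j/i},\qquad n\leq\theta_i^{-o(1)},\qquad k_n\geq\theta_i^{-8+o(1)}. \tag{7}$$

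At most $C+\log K_n$ indices $i$ satisfy $n_i\leq n$. Since $1/n_i\leq\sum_{n\geq n_i}n^{-2}$, we get

$$\sum_{i\geq2}1/n_i<\infty,\qquad\text{and hence}\qquad n_i/i\to\infty. \tag{8}$$

Fix a large $m_0$, and put $i_0=h_{m_0}$ and $i_*=h_{m_0-1}$. Constants and $o(1)$ terms below do not depend on $m_0$. The steps of a stage $i\geq i_0$ have the following roles.

1. The first step inserts the *closing vector* of damper $i$.
2. If $i$ is a renewal index, the next two steps insert the two *terminals* of rotor $i$.
3. The following steps are *free*, as long as they begin before $T_i/3$ active sweeps have been made.
4. The next step inserts the *sensor* of damper $i+1$.
5. The remaining steps insert the *wires* of damper $i+1$.

There is no damper $i_0$. Instead, all steps up to and including $n_{i_0}+1$ are free. By (R3), the number $F_i$ of free steps in a stage $i\geq i_*$ is at least $cn_i/i$, which tends to infinity.

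The free steps of stage $i$ receive *levels*, decreasing in equal increments from $1.1\theta_i$ to $\theta_i$. For this purpose the steps before stage $i_*$ are counted in stage $i_*-1$, and step $n_{i_0}+1$ is counted in stage $i_0-1$. Consecutive levels in stage $i$ differ by at least $\theta_i^{1+o(1)}$.

### 5.2 The planes

Let $e_i$, $i\geq i_0$, be orthonormal. Their closed span is the *main space*. Put $c_i=0$ at renewal indices and $c_i=a_{i+1}/a_{i-1}$ otherwise, and let $b_i=\sqrt{1-c_i^2}$. Start with $Y_{i_0}=e_{i_0}$ and $Y_{i_0+1}=e_{i_0+1}$. For $i>i_0$ define

$$Y_{i+1}=b_ie_{i+1}-c_iY_{i-1},\qquad z_i=b_iY_{i-1}+c_ie_{i+1}.$$

Then $z_{i_0+1},\dots,z_i,Y_i,Y_{i+1}$ is an orthonormal basis of the span of $e_{i_0},\dots,e_{i+1}$. Let $\Pi_i$ be the plane spanned by $Y_i$ and $Y_{i+1}$, and let $P_i$ be the projection onto it. With $A_i=a_iY_i$ we have

$$A_{j-1}=\begin{cases}a_{j-1}z_j&\text{if }j\text{ is a renewal index},\\ a_{j-1}b_jz_j-A_{j+1}&\text{otherwise.}\end{cases} \tag{9}$$

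### 5.3 The vectors and the target

Each piece below has its own orthonormal coordinate vectors, orthogonal to the main space and to those of all other pieces. The target $f$ is $Y_{i_0}$ plus the contributions specified here.

**Fillers and bases.** A *filler* is a coordinate vector $q$ inserted at a free step. It contributes $\ell q$ to $f$, where $\ell$ is the level of that step. Every free step not assigned below receives a filler. A *base* is a group of 100 fillers $q_1,\dots,q_{100}$ of one stage, in order of insertion, and we write $\bar q=\frac1{10}\sum_j(-1)^jq_j$. Different bases are disjoint.

**Dampers.** Damper $i+1$ has a base in stage $i$ and coordinates $o_1,\dots,o_L$, where $L-1$ is the number of its wires. Its sensor, wires and closing vector are, in order,

$$\bar q+\frac{o_1}i+\frac{\theta_i}{10}z_{i+1};\qquad o_1-o_2,\ \dots,\ o_{L-1}-o_L;\qquad o_L. \tag{10}$$

Together with the base they span $z_{i+1}$, with coefficients $O(1/\theta_i)$. They contribute nothing to $f$.

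**Rotors.** There is a rotor for each $h=h_m\geq i_0$. It consists of a reservoir, two ladders, two bases and two terminals.

The *reservoir* takes the first $\lfloor F_i/2\rfloor$ free steps of every stage with $h_{m-1}\leq i\leq0.8h$. Their number $s$ is at least $cn_{h_{m-1}}$. Its vectors are

$$x_j=(u+p_j)/\sqrt2,\qquad1\leq j\leq s.$$

If $\ell_j$ are their levels, it contributes $2\sum_j(-1)^j\ell_jx_j$ to $f$. Put $Q=\frac12\cot(\pi/s)$, so that $Q\geq cs$. The reservoir spans the orthonormal vectors

$$w_0^1=\frac2{\sqrt s}\sum_j\cos\frac{2\pi j}s\,x_j,\qquad w_0^2=\frac2{\sqrt s}\sum_j\sin\frac{2\pi j}s\,x_j.$$

For $\nu=1,2$, *ladder* $\nu$ starts at $w_0=w_0^\nu$ and has new coordinates $w_1,w_2,\dots$. Its *links* are

$$\frac{w_l-\gamma_lw_{l-1}}{\sqrt{1+\gamma_l^2}}.$$

A link of level $\ell$ contributes $\ell\sqrt{1+\gamma_l^2}\,w_l$ to $f$. Each ladder takes $\lfloor F_i/3\rfloor$ free steps in every stage from $\lceil0.9h\rceil$ on, until it is complete. We set $\gamma_l=5/12$ for its first link in a stage, and $\gamma_l=4/3$ for the others. It is complete at the first $l$ for which $\Lambda_\nu=\gamma_1\cdots\gamma_l$ satisfies, respectively,

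$$\Lambda_1\sqrt{Q/5}\,2^{-h}a_h\in[1000\theta_h,2000\theta_h],\qquad\Lambda_2\sqrt{Q/5}\,a_h\in[10\theta_h,20\theta_h]. \tag{11}$$

These intervals are reached after $O(h)$ links. Since $F_i\to\infty$, this happens before stage $h$. Moreover,

$$\Lambda:=\max(\Lambda_1,\Lambda_2)\leq\theta_h^{-3.1},\qquad\sum_l(\gamma_1\cdots\gamma_l)^{-2}\leq C. \tag{12}$$

Let $w^\nu$ be the last coordinate of ladder $\nu$, and let $\bar q^\nu$ come from a base in stage $h-1$. *Terminal* $\nu$ is

$$\frac{w^\nu+2\bar q^\nu}{\sqrt5}+\Lambda_\nu\sqrt{Q/5}\,B_\nu,\qquad B_1=A_{h+1}+2^{-h}A_h,\quad B_2=\pm A_h. \tag{13}$$

Terminal 1 is inserted first. When the step of terminal 2 begins, we choose the sign so that its two summands do not have inner products of opposite signs with $r$. This choice does not affect earlier residues.

The sum of all the levels tends to 0 as $m_0\to\infty$, and so does $\|f-Y_{i_0}\|$. We may suppose $\|f\|\leq1.1$. By (L1b) and (7), at the end of any step of a stage $i\geq i_*$,

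$$\text{every inserted vector has correlation at most }\theta_i^{4-o(1)}. \tag{14}$$

Before stage $i_*$ these correlations are zero.

Finally, let $x$ lie in the span of the reservoir vectors and links $g$ of one rotor that are inserted by step $n$. Then

$$\|x\|\leq n^C\Lambda\max_g|\langle x,g\rangle|, \tag{15}$$

and $\Lambda$ may be omitted if no link is inserted. Indeed, the Gram matrix of the reservoir is at least $\frac12I$, and the links determine the numbers $\langle x,w_l\rangle$ recursively. Every product of consecutive $\gamma_l$ is $O(\Lambda)$.

### 5.4 The residue outside the plane

In stage $i$ we call a quantity *negligible* if it is $O(\exp(-\theta_i^{-1/2}))$.

**Lemma 3.** Consider the beginning of a step of stage $i$, and let $\ell$ be the level of the first free step not yet performed. The following hold up to negligible errors.

(L3a) Suppose that no terminal of a rotor is inserted. In the coordinates of its reservoir and ladders, $r$ equals the residue that optimal coefficients would leave.

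(L3b) All waiting fillers, reservoir vectors and links have correlation at most $2\ell$. If the step is free, its own vector has correlation at least $\ell$, and exceeds all those others by at least $\theta_i^{1+o(1)}$.

(L3c) The base of a waiting sensor or terminal has $|\langle r,\bar q\rangle|\leq\ell/10$. This number is zero once the base is inserted. In the situation of (L3a), the first summand of (13) has correlation at most $0.84\ell$.

Here steps before stage $i_*$, and step $n_{i_0}+1$, are counted in the stages from which they take their levels.

**Proof.**

(L3a) Every inserted vector lies in this coordinate space or is orthogonal to it. The difference between the two residues lies in the span considered in (15), so (L1c) applies to it. If a link is inserted, then $i\geq0.9h$ and $\Lambda^2\leq\theta_i^{-7.1}$. By (7), the sweeps of the preceding step make the difference negligible.

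(L3b) A waiting filler has correlation equal to its level.

Suppose that $x_1,\dots,x_J$ are inserted, with $J<s$, and put $M_J=\sum_{j>J}(-1)^j\ell_j$. Then $|M_J|\leq\ell_{J+1}$, and $M_J$ has the sign $(-1)^{J+1}$. The residue in (L3a) has coordinate $\sqrt2M_J/(J+1)$ on $u$, and the opposite coordinate on $p_1,\dots,p_J$. Its other coordinates are those of $f$. Therefore

$$\langle r,x_j\rangle=(-1)^j\ell_j+\frac{M_J}{J+1}\qquad(j>J).$$

So $x_{J+1}$ has correlation between $\ell_{J+1}$ and $2\ell_{J+1}$, and it exceeds that of $x_j$ by at least $\ell_{J+1}-\ell_j$. At a free step not assigned to the reservoir, $x_{J+1}$ belongs to a later stage.

Summation by parts in the alternating sum gives $|\langle r,w_0^\nu\rangle|\leq C\ell_{J+1}/\sqrt s$. Thus the first links have correlation $o(\ell)$ while their reservoir is incomplete. Afterwards, the first waiting link of a ladder has correlation equal to its level.

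If links $l-1$ and $l$ are both waiting, with levels $\ell'$ and $\ell''$, then link $l$ has correlation

$$\left|\ell''-\gamma_l\sqrt{\frac{1+\gamma_{l-1}^2}{1+\gamma_l^2}}\;\ell'\right|\leq0.7\ell'.$$

Indeed, if they belong to the same stage, the coefficient of $\ell'$ is $4/3$ or $13/15$, and $\ell''/\ell'\in[10/11,1]$. Otherwise the coefficient is at most $25/39$, and $\ell''\leq10^{-6}\ell'$. These facts and the spacing of the levels prove the claim.

(L3c) The number $10\langle r,\bar q\rangle$ is the alternating sum of the levels of the waiting fillers of the base. Also $|\langle r,w^\nu\rangle|\leq5\ell/3$, and $(5/3+1/5)/\sqrt5<0.84$. □

**Lemma 4.** At the end of every step of a stage $i\geq i_0$:

(L4a) $\|r-P_ir\|\leq\theta_i^{1/2}$.

(L4b) $|\langle r,f\rangle|\leq\theta_i$, provided that $i$ is sufficiently large in terms of $m_0$.

**Proof.**

(L4a) We go through the coordinates. The waiting fillers and the rotors of (L3a) contribute at most $\theta_i^{1-o(1)}$ in total. The inserted fillers are covered by (14).

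In any other rotor, the component of $r$ in the reservoir and ladder coordinates lies in the span of those vectors. By (12), (14) and (15), its norm is at most $\theta_h^{-3.1}\theta_i^{4-o(1)}\leq\theta_i^{0.9-o(1)}$.

For a damper $j\leq i$, (10) and (14) bound its coordinates, and also $\langle r,z_j\rangle$, by $\theta_i^{3-o(1)}$. For damper $i+1$ they bound the coordinates by $Ci\theta_i$.

The vector $e_{i+2}-\frac1{10}i\theta_ic_{i+1}\sum_lo_l$, formed with the coordinates of damper $i+1$, is orthogonal to $f$ and to all inserted vectors. Hence it is orthogonal to $r$, and $|\langle r,e_{i+2}\rangle|\leq\theta_i^{1-o(1)}$. The remaining coordinates of $r-P_ir$ vanish. Only $\theta_i^{-o(1)}$ bounds have to be added.

(L4b) By (9), $Y_{i_0}$ is a finite combination of the $z_j$. Thus $|\langle r,Y_{i_0}\rangle|\leq\theta_i^{3-o(1)}$ for large $i$.

The waiting fillers and the rotors of (L3a) contribute to $\langle r,f\rangle$ the squared norm of their residue, up to a negligible error. This is at most $\theta_i^{2-o(1)}$. The other fillers and reservoirs are covered by (14). The ladders of any other rotor carry a part of $f$ of norm at most $\theta_h^{0.8}$. They contribute at most $\theta_h^{-2.3}\theta_i^{4-o(1)}\leq\theta_i^{1.6}$. □

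### 5.5 The residue in the plane

**Lemma 5.** Consider a rotor with both terminals inserted, and a vector $y$ of the main space. Let $\beta=\max_\nu|\langle y,B_\nu\rangle|$. There are a vector $\xi(y)$ in the coordinates of the rotor, linear in $y$, and model moves along the vectors of the rotor, such that:

(L5a) Starting from $\xi(y)$, the coordinates of the rotor return to $\xi(y)$ after one sweep. All defects are zero if they are evaluated with the main component held at $y$.

(L5b) Each move changes the main component by $O(\beta a_h)$. The total change is

$$\langle y,B_1\rangle B_2-\langle y,B_2\rangle B_1+O(\beta/Q)B_1+O(\beta/Q)B_2.$$

(L5c) $\|\xi(y)\|\leq\theta_h^{-3.2}\beta$.

**Proof.** List the vectors of the rotor in order of insertion, and let $u_j$ be the $j$th one with its main component removed. Those that are not terminals form a basis of the span $F$ of all the $u_j$.

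Telescoping ladder $\nu$ gives a relation $\sum_j\kappa_j^\nu u_j=0$. Its coefficient on terminal $\nu$ is $\sqrt5/\Lambda_\nu$, and its reservoir part is $-w_0^\nu$. It does not involve the other ladder, base or terminal. By (12), $\|\kappa^\nu\|\leq C$. Also $\kappa^1\perp\kappa^2$. Define

$$Z_{\nu\mu}=\sum_{l\leq j}\kappa_j^\nu\kappa_l^\mu\langle u_l,u_j\rangle.$$

The relations imply $Z_{\nu\mu}+Z_{\mu\nu}=\langle\kappa^\nu,\kappa^\mu\rangle$. So the diagonal of $Z$ is bounded and $Z_{21}=-Z_{12}$. The reservoir precedes the ladders and $w_0^1\perp w_0^2$, so only pairs of reservoir vectors contribute to $Z_{12}$. Hence

$$Z_{12}=\frac2s\sum_{l<j}\cos\frac{2\pi j}s\sin\frac{2\pi l}s=-\frac12\cot\frac\pi s=-Q,$$

and

$$QZ^{-1}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(1/Q).$$

Let $I\in\mathbb R^2$ solve $(ZI)_\nu=-\sqrt Q\langle y,B_\nu\rangle$. The model adds $I_1\kappa_j^1+I_2\kappa_j^2$ times the $j$th vector, as written before normalization. Let $\tau_j$ be the resulting displacement in $F$ after $j$ moves. The last $\tau_j$ is zero.

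Choose $\xi\in F$ with $\langle\xi+\tau_j,u_j\rangle=0$ whenever $j$ is not a terminal. The identity $\sum_j\kappa_j^\nu\langle\xi+\tau_j,u_j\rangle=(ZI)_\nu$ then says that the defect at terminal $\nu$ also vanishes. This proves (L5a).

Terminal $\nu$ adds $\sqrt Q\,I_\nu B_\nu$ to the main component, which gives (L5b). Finally, (L5c) follows from (12) and (15). □

Put $\delta_i=1/n_{\lfloor i/8\rfloor}+2^{-i}$. By (8), $\sum\delta_i<\infty$ and $\delta_i=o(1/i)$. Let $G_\psi$ be the rotation of $\Pi_i$ through the angle $\psi$, from $Y_i$ towards $Y_{i+1}$.

**Proposition 1.** Let $i\geq i_0$.

(P1a) Let $\Phi$ be the product of the updates from the beginning of the first active step of stage $i$ to the end of any active step. If it contains $t$ sweeps, then

$$\|\Phi y-G_{\pm ta_ia_{i+1}}y\|\leq C\delta_i\|y\|\qquad(y\in\Pi_i),$$

with a sign that depends only on $i$.

(P1b) If $i$ is a renewal index, there is a unit vector $y^0=Y_i+O(2^{-i})$ that each of the first two steps moves by at most $C\delta_i$.

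**Proof.**

(P1a) Let $\|y\|=1$. Let $h\leq i$ be the latest renewal index and $h'\geq i/4$ the previous one. Apply (9) repeatedly, recalling that consecutive renewal indices differ by an odd number.

- For rotor $h$, the projections $P_iA_h$ and $P_iA_{h+1}$ are $\pm A_i$ and $\pm A_{i+1}$, in some order.
- For rotor $h'$, if it exists, $P_iA_{h'}=0$ and $P_iA_{h'+1}=\pm P_iA_h$.
- For every older rotor, both projections vanish.

Thus $\beta\leq2a_i$ in Lemma 5, and the older rotors make no move. The two latest rotors have $1/Q\leq C\delta_i$. By (L5b) and (9), one model sweep of all the rotors adds to $y$ the vector

$$\pm a_ia_{i+1}G_{\pi/2}y+O(a_i^2\delta_i)+\sum_j\zeta_jz_j,\qquad|\zeta_j|\leq Ca_ia_{j-1}, \tag{16}$$

where the sum is over $\max(h',i_0)<j\leq i$.

In the same sweep, let damper $j$ add $-\zeta_jz_j$, using (10). Its own coordinates start and end at zero, and have norm $O(|\zeta_j|/\theta_{j-1})$ in between. The squared defects that they cause add up to at most $Cn_{i+1}a_i^2\theta_{j-1}^6$.

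Give all coordinates $o_l$ of damper $i+1$ the value $-\frac1{10}i\theta_i\langle y,z_{i+1}\rangle$. This makes the model orthogonal to its sensor and wires. Let $\Xi(y)$ be the sum of this vector and the vectors $\xi(y)$. The map $\Xi$ is linear on $\Pi_i$, and $\|\Xi\|\leq\theta_i^{1/2}$ by (L5c).

The model begins each sweep at $y+\Xi(y)$ and makes only the moves just described. At the initial update of a step it stays still, and its defect is zero. For terminal 2 this follows from (L5a), since that terminal is the last vector of its rotor.

During a sweep the main component stays within $Ca_ia_{h'}$ of $y$. The squared norms of the main components of all our vectors have a bounded sum. So this displacement causes squared defects with sum $O(a_i^2a_{h'}^2)$. Over $T_i=O(a_i^{-2})$ sweeps, (7) shows that all squared defects add up to

$$O(n_{i+1}\theta_{h'}^6+a_{h'}^2)\leq\theta_i.$$

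After each sweep the model jumps to $y'+\Xi(y')$, where $y'=G_{\pm a_ia_{i+1}}y$. By (16) the jump has norm $O(a_i^2\delta_i)$. Two further jumps, at the beginning and at the end, add and remove $\Xi$. Lemma 2 gives the result.

(P1b) Take the unit vector $y^0\in\Pi_i$ near $Y_i$ that is orthogonal to the vector $B_1$ of rotor $i$. Use the same model, with the coordinates of rotor $i$ kept at zero. Its terminal 1 is orthogonal to $y^0$, and its terminal 2 is not yet inserted. The rotation term in (16) is then absent, and the other estimates are unchanged. □

**Proposition 2.** Let $0<\varepsilon'\leq1/100$ and let $m_0$ be large. There are numbers $\rho_i$ with $\big||\rho_i|-1\big|\leq\varepsilon'$ and the following property. At the end of a step of stage $i\geq i_0$, after $t$ active sweeps,

$$\|r-\rho_iG_{\pm ta_ia_{i+1}}Y_i\|\leq\varphi_i/10.$$

**Proof.** Let $\rho_i=\langle r,Y_i\rangle$ at the beginning of stage $i$. We show inductively that at that moment

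$$r=\rho_iY_i+\mu_iY_{i-1}+O(\delta_i),\qquad|\mu_i|\leq2\varphi_i.$$

For $i=i_0$ we have $\rho_i=1$ and the second term is absent. For later $i$, the error term comes directly from (L4a). Put $\eta_i=\delta_i+\varphi_i\sqrt{\delta_i}=o(\varphi_i)$.

Suppose that $i$ is not a renewal index. Initially $P_ir=\rho_iY_i-c_i\mu_iY_{i+1}+O(\delta_i)$ and $\|r-P_ir\|\leq3\varphi_i$. Apply (P1a) to the first part and (3) to the second. Together with (L4a), this gives at the end of every step

$$r=G_{\pm ta_ia_{i+1}}(\rho_iY_i-c_i\mu_iY_{i+1})+O(\eta_i). \tag{17}$$

If $i$ is a renewal index, the coordinate of $r$ on $Y_{i+1}=e_{i+1}$ is still zero after the first step. Then (L4a), (P1b) and (3) give $r=\rho_iY_i+O(\eta_i)$. Now (P1b) and (P1a) give (17) for the remaining steps, with $c_i=0$.

Since $c_i\leq10^{-59}$, (17) implies the stated estimate. At the end of the stage the angle is $\pi/2-\varphi_i$, by (6). Hence $|\mu_{i+1}|\leq2\varphi_{i+1}$ and

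$$|\rho_{i+1}|=|\rho_i|+O(\varphi_i^2+\delta_i).$$

The series $\sum_{i\geq i_0}(\varphi_i^2+\delta_i)$ tends to 0 as $m_0\to\infty$. This closes the induction. □

### 5.6 The selection is greedy

**Proof of Theorem 2.**

(T2a) Inserted vectors are controlled by (14), and the vectors of the free steps by (L3b). Use the notation of Lemma 3. Up to negligible errors, the other waiting vectors satisfy the following bounds.

- The sensor of damper $j+1$ has correlation at most $\ell/10+0.11\theta_j$.
- Until terminal 1 of rotor $h$ is inserted, $\langle r,Y_{h+1}\rangle=0$. So by (11) its terminals have correlations at most $0.84\ell+2200\theta_h$ and $0.84\ell+22\theta_h$.
- A wire or closing vector has correlation zero unless its predecessor in (10) is inserted.

We now examine each kind of step.

*A free step of stage $i$.* Here $\ell\geq\theta_i$. Waiting sensors have $j\geq i$, and waiting terminals have $h\geq i+1$. Their correlations are below $0.9\ell$. By (L3b), the prescribed vector is the unique maximizer.

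*The sensor step of stage $i$.* Now $\ell\leq1.1\theta_{i+1}$, so every competitor has correlation at most $\theta_i/1000$. The angle turned is at most $\pi/6+o(1)$. Proposition 2 and (L3c) give the sensor a correlation of at least $\theta_i/20$.

*The wire steps of stage $i$ and the following closing step.* The competitors obey the same bound. The angle is at most $\pi/2-\varphi_i$, so Proposition 2 gives $|\langle r,z_{i+1}\rangle|\geq\varphi_i/2$. Let $o_l$ be the last coordinate touched by an inserted vector. By (10) and (14),

$$\langle r,o_l\rangle=-\tfrac1{10}i\theta_i\langle r,z_{i+1}\rangle+O(\theta_i^3).$$

Since $i\varphi_i\to\infty$, the next vector in (10) has correlation at least $\theta_i$.

*The terminal steps of stage $h$.* Here $|\langle r,Y_h\rangle|\geq0.9$, and all vectors except the waiting terminals of rotor $h$ have correlation below $3\theta_h$. At its own step, terminal 1 has correlation above $800\theta_h$, while terminal 2 is below $24\theta_h$. At the next step, the choice of sign in (13) gives terminal 2 a correlation above $8\theta_h$.

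Thus the prescribed vector is always the unique maximizer, and in stage $i\geq i_0$ its correlation is at least $\theta_i/20$.

It remains to express $f$ with two vectors. Take one more coordinate vector $e$, and add to the family

$$v_\pm=\sqrt{1-\lambda^2}\,e\pm\lambda f/\|f\|.$$

Then $f$ is a multiple of $v_+-v_-$. The correlations of $v_\pm$ are $\lambda|\langle r,f\rangle|/\|f\|$. By (L4b), and because $\theta_i/\theta_{i+1}$ is bounded, a small enough $\lambda>0$ makes them lose at every step. Let $H$ be the closed span of the family.

(T2b) Take $\varepsilon'$ small and $m_0$ large. By Proposition 2, $\|r\|\geq(1-\varepsilon)\|f\|$ from stage $i_0$ on. The same holds earlier, since the errors are nonincreasing. At the end of stage $i$ the residue is $\pm\rho_iY_{i+1}+o(1)$. As $Y_i\perp Y_{i+1}$, the residues do not form a Cauchy sequence. □

## 6 Related work

### 6.1 Projection Pursuit and Matching Pursuit

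Backfitting was part of Projection Pursuit Regression from the start [Friedman & Stuetzle 1981]. A cyclic refinement of Matching Pursuit is used in [Christensen & Jensen 2007]. Those methods may also revise the functions in the terms, whereas here only the coefficients change.

For Matching Pursuit and its orthogonal version, rates were obtained in [DeVore & Temlyakov 1996]. The sharp exponent for Matching Pursuit is in [Klusowski & Siegel 2025]. Inexact projections are treated in [Dereventsov 2016], under conditions on how far the computed error is from the optimal one. A prescribed number of sweeps does not by itself give that information. Theorem 1 assumes only the amount of work done.

The search for moments at which the residue is almost orthogonal to the approximation comes from [Jones 1987]. It was refined in [Temlyakov 2000], where Matching Pursuit with optimality factors $\alpha_n$ is shown to converge if $\sum\alpha_n/n=\infty$. Our use of Hardy's inequality follows that line of argument. Necessity for monotone factors is proved in [Livshitz & Temlyakov 2001], and a closed-form criterion for general factors is given in [Novikov 2026]. These criteria concern the selection of the vectors. Condition (1) concerns the coefficients, and in Theorem 2 the selection is exact.

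### 6.2 Products of projections

Cyclic products of finitely many projections converge [Halperin 1962]. Extensions to other orders, and to some countable families, are given in [Sakai 1995] and [Eskandari & Moslehian 2024]. Products in an arbitrary order may diverge [Kopecká & Paszkiewicz 2017].

That counterexample and the one in [Livshitz & Temlyakov 2001] carry a vector through infinitely many right angles with summable losses. We have borrowed this plan. In our setting the order and number of the projections are prescribed, and each new vector must win the greedy selection.

Three other ingredients have known antecedents. Equally correlated vectors, like our reservoir, give the slow example for cyclic coordinate descent in [Sun & Ye 2021]. The ladders hide a near dependence from greedy selection, in the manner of the triangular matrix of [Kahan 1966]. Lemma 2 is a comparison estimate of the kind used in [Cesa-Bianchi et al. 1996].

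## 7 Future work

Several questions are not settled here.

- Theorem 2 uses (R1)–(R3). It makes no claim about schedules of polynomial growth, or about schedules with large jumps.
- The family in Theorem 2 is not compact. The threshold could be different under the hypotheses of Romero's existence theorem, where $\Omega$ is compact and $\omega\mapsto v_\omega$ is continuous, or for specific families such as sigmoidal units.
- We do not know whether the rate in (T1b) is sharp. In particular, the least number of sweeps that guarantees the rate $N^{-1/2}$ remains to be found.
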